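# False convergence of the SRIVC-c estimator under multisine inputs with surplus spectral lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SRIVC-c estimator identifies a continuous-time system by filtering a multisine input exactly and the sampled output through a hold. Its consistency theory asks for at least as many spectral lines as parameters. We ask whether additional lines are harmless. For correctly specified models of numerator degree at least two, with a zero- or first-order hold, they are not. For every multisine with more lines than parameters and every small enough sampling period $h$, there is an open set of stable systems for which the iterations converge to a wrong model from an open set of initial values, even with unlimited data. The limit is a saddle point of the least-squares criterion. The systems we construct have a nearly cancelling pair of poles and zeros. Within this family, the saddle attracts when the gap is below a multiple of $h^2$, and this order is sharp. With exactly as many lines as parameters, no false limit exists.

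## 1 Introduction

Refined instrumental variable methods estimate a transfer function by solving a sequence of linear equations, each built from the previous estimate. The continuous-time version, SRIVC [3], was analysed in [2] for inputs produced by a hold. González, Rojas, Pan and Welsh [1] adapted it to multisines by evaluating the filtered input exactly, and called the result SRIVC-c. The output, which is known only at the sampling instants, is still interpolated.

The main theorem of [1] states that, under fast sampling, the iterations can converge only to the true parameter. Its excitation condition is a lower bound on the number of sinusoids. This leads to a simple question: *which multisines make convergence of SRIVC-c a guarantee that the model is correct, whatever the system?*

Earlier work on such questions concerns the solutions of the estimating equations. Sufficient conditions for uniqueness in discrete time go back to Söderström and Stoica [4,5]. Particular coloured inputs produce false solutions for the output error method [6] and for the correlation approach [7], and the input spectrum can be shaped to avoid local minima [8]. For multisines, the interpolating and overconstrained regimes are distinguished in [9]. These results do not say whether a false solution attracts the SRIVC-c iterations. Convergence of related iterations is often read as minimisation of the output error; see [10, Theorem 2] and [11, Section 2.2].

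Our contributions are as follows.

- For all model orders, we determine the multisines for which the generically non-singular matrix of [1] is always non-singular.
- For numerator degree at least two, we prove that every multisine with surplus lines gives SRIVC-c an attracting false limit, for an open set of systems that depends on the small sampling period.
- We show that this limit is a saddle point of the criterion, and find the exact order of the pole-zero gap up to which it attracts.

Sections 2 and 3 describe the setting and the estimator. Section 4 contains the results, Section 5 an example, and Section 6 the conclusions. Technical lemmas are proved in the Appendix.

## 2 Problem formulation

The system $G^*=B^*/A^*$ is driven by
$$u(t)=\alpha_0+\sum_{l=1}^{m_u}\alpha_l\cos(\omega_lt+\phi_l),$$
with distinct $\omega_l>0$ and $\alpha_l>0$ for $l\ge1$. The offset may vanish. The response $x$ is measured at $t_k=kh$ as $y(t_k)=x(t_k)+v(t_k)$, $k=1,\dots,N$. The model is
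$$G_\theta(s)=\frac{B(s)}{A(s)}=\frac{b_ms^m+\dots+b_0}{a_ns^n+\dots+a_1s+1},\qquad m\le n,$$
and $\theta=[a_1,\dots,a_n,b_0,\dots,b_m]^\top$ has $d=n+m+1$ entries. We call $\theta$ *admissible* if $A$ is stable, has degree $n$ and is coprime with $B$.

The set $\Lambda$ of *spectral lines* consists of the points $\pm i\omega_l$, with weights $w=\alpha_l^2/4$, and, if $\alpha_0\neq0$, the point $0$ with weight $\alpha_0^2$. Let $L=|\Lambda|$. We assume the following.

- **(A1)** $G^*=G_{\theta^*}$ for an admissible $\theta^*$.
- **(A2)** $L\ge d$, and $\omega_lh<\pi$ for all $l$.
- **(A3)** $N^{-1}\sum_{k=1}^Nv(t_k)e^{-st_k}\to0$ almost surely for each $s\in\Lambda$.

Assumption (A3) holds, for example, for zero-mean stationary ARMA noise.

Let $\mathcal P_k$ denote the real polynomials of degree at most $k$. Let $\mathcal H$ be the real $L$-dimensional space of functions on $\Lambda$ satisfying $\bar f(s)=f(-s)$, where the bar conjugates values. Its inner product is
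$$\langle f,g\rangle=\sum_{s\in\Lambda}w(s)\bar f(s)g(s).$$
By (A2), $\mathcal P_{d-1}$ embeds in $\mathcal H$. The asymptotic least-squares criterion is, up to a constant, $V(\theta)=\frac12\|G^*-G_\theta\|^2$.

## 3 The SRIVC-c estimator

Given the current model $B/A$, the estimator computes
$$\theta^+=\Big[\sum_{k=1}^N\hat\varphi(t_k)\varphi^\top(t_k)\Big]^{-1}\sum_{k=1}^N\hat\varphi(t_k)y_f(t_k).\tag{1}$$
Here $y_f=(1/A)y$. The regressor $\varphi$ has entries $-(s^j/A)y$ for $1\le j\le n$, and $(s^j/A)u$ for $0\le j\le m$. The instrument $\hat\varphi$ is obtained by replacing $y$ with $(B/A)u$.

Filters acting on $u$ are evaluated exactly in steady state. Filters acting on $y$ start from rest and use a zero-order hold (ZOH) or a first-order hold (FOH). We write $[F]_h(s)$ for the hold equivalent of a filter $F$, evaluated at $e^{sh}$. The algorithm also reflects unstable poles, but this step is inactive near an admissible fixed point.

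Since $[1]_h=1$, the residual $y_f-\varphi^\top\theta$ is the output error. For admissible $\theta$, the instrument filters form a basis of $\mathcal P_{d-1}/A^2$. Hence, as $N\to\infty$, (1) becomes
$$\theta^+=\theta+\mathbf M(\theta)^{-1}\psi(\theta),\tag{2}$$
where $\psi(\theta)$ and $\mathbf M(\theta)\delta\theta$ are the following functionals of $P\in\mathcal P_{d-1}$:
$$\psi(\theta)[P]=\Big\langle\frac P{A^2},\,G^*-G_\theta\Big\rangle,\qquad
(\mathbf M(\theta)\delta\theta)[P]=\Big\langle\frac P{A^2},\,\frac{\delta B}A-G^*\Big[\frac{\delta A}A\Big]_h\Big\rangle.\tag{3}$$

A *fixed point* is an admissible $\theta$ with $\psi(\theta)=0$ and $\mathbf M(\theta)$ non-singular. It is *false* if $\theta\neq\theta^*$. It is *attracting* if the Jacobian $I+\mathbf M^{-1}\psi'$ of (2) has spectral radius less than one.

### 3.1 The existing consistency argument

Let $\Phi(A,A^*)$ be the matrix of the bilinear form $\langle P/A^2,Q/(AA^*)\rangle$ on $\mathcal P_{d-1}$. The equation $\psi(\theta)=0$ says that $Q=AB^*-BA^*$ lies in its kernel. It is shown in [1] that $\Phi$ is non-singular for almost every $A$, and uniqueness of the limit is deduced from this. However, a limit need not be a generic point. Indeed, every false fixed point lies in the exceptional set.

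The output hold is essential here. If $[F]_h$ is replaced by $F$ in (3), the resulting matrix $\mathbf M_{\rm ex}$ satisfies
$$\mathbf M_{\rm ex}(\theta)(\theta^*-\theta)=\psi(\theta).\tag{4}$$
With exact output filtering, the matrix is therefore singular at every false zero of $\psi$, and there are no false fixed points.

## 4 False limits under surplus excitation

### 4.1 Non-singularity for all stable models

**Proposition 1.** *Let $L\ge d$. The matrix $\Phi(A,A^*)$ is non-singular for all stable $A,A^*$ of degree $n$ if and only if $n=1$ or $L=d$. In these cases there is no false fixed point.*

The sufficiency part uses classical arguments; compare [4,5].

**Proof.** If $L=d$, both $\mathcal P_{d-1}/A^2$ and $\mathcal P_{d-1}/(AA^*)$ equal $\mathcal H$, so $\Phi$ is non-singular. If $n=1$, the form at $Q=P\ne0$ equals $\sum w|P|^2|A|^{-4}\operatorname{Re}(A/A^*)>0$. In both cases $\psi=0$ forces $AB^*=BA^*$.

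Now let $n\ge2$ and $L>d$. Fix a stable $A_0$ of degree $n-2$ with $A_0(0)=1$, and put
$$\langle f,g\rangle_0=\langle f/A_0^2,g/A_0^2\rangle,\qquad D=1+\tau s+\tau s^2,\qquad C=1+\tau^2s+cs^2.\tag{5}$$
Let $\mathcal K\ne\{0\}$ be the orthogonal complement of $\mathcal P_{d-1}$ for this inner product. Let $K(\tau,c)$ be the compression to $\mathcal K$ of multiplication by $W=\bar D^2DC$.

For $\tau,c>0$, the matrix $\Phi(A_0D,A_0C)$ represents $\langle P,Q/W\rangle_0$. Multiplication by $W$ has determinant $\prod_\Lambda W>0$. By Jacobi's identity for complementary minors, $\det\Phi$ has the sign of $\det K(\tau,c)$.

Lemma 1 shows that $\det K(0,c)<0$ for some $c>0$. Thus $\det\Phi(A_0D,A_0C)<0$ for small $\tau>0$. On the other hand, $\Phi(A_0C,A_0C)$ is positive definite. The set of stable denominators is connected, so the determinant vanishes somewhere. ∎

### 4.2 Attracting saddle points

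The main result shows that adding a weak resonance to an essentially arbitrary plant can create a false limit.

**Theorem 2.** *Let $2\le m\le n$, fix a multisine with $L>d$, and let the output hold be a ZOH or a FOH. Let $G_0=B_0/A_0$ be stable and coprime, with $\deg A_0=n-2$, $\deg B_0=m-2$, $A_0(0)=1$, and no zeros on the imaginary axis.*

*There exist a stable quadratic $C$, a non-zero $R\in\mathcal P_1$ and constants $\epsilon_0,h_0,c_1,c_2>0$ with the following property. For $0<\epsilon\le\epsilon_0$, the system*
$$G^*=G_0\,\frac{C+\epsilon R}{C}\tag{6}$$
*satisfies (A1), and there is an admissible $\bar\theta$, independent of $h$, such that:*

1. *$\bar\theta$ is a non-degenerate saddle point of $V$. Two of its poles are at distance greater than $1$ from every pole of $G^*$. The poles of both lie in a compact subset of the open left half-plane that does not depend on $\epsilon$.*
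2. *If $h\le h_0$ and $\epsilon\le c_1h^2$, then $\bar\theta$ is an attracting fixed point.*
3. *If $h\le h_0$ and $\epsilon\ge c_2h^2$, then $\bar\theta$ is not an attracting fixed point. For each fixed $\epsilon$, it is nevertheless a fixed point for all sufficiently small $h>0$.*

**Proof.** Changing the sign of $G^*$ only changes the signs of the numerators in (2). We may therefore assume that $A_0B_0$ has positive leading coefficient.

We use (5) with a small fixed $\tau>0$. Lemma 2 provides $c$, a non-zero $R\in\mathcal P_1$ and a polynomial $T\in\mathcal P_{d-3}$ coprime with $D$, such that
$$e:=\frac{A_0B_0R}C-\frac TD\quad\text{satisfies}\quad\langle P/D^2,e\rangle_0=0\quad\text{for all }P\in\mathcal P_{d-1}.\tag{7}$$
The quadratic $C$ has non-real zeros and is coprime with $A_0B_0$, so (6) satisfies (A1) for small $\epsilon>0$. The zeros of $D$ are non-real and have modulus $\tau^{-1/2}$. We take $\tau$ small enough that they are at distance greater than $2$ from the zeros of $A_0C$.

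The form $\langle P/D^2,U/D\rangle_0$ on $\mathcal P_{d-1}$ is an inner product at $\tau=0$, so it has positive determinant for small $\tau$. Each functional of $P$ is then represented by a unique $U\in\mathcal P_{d-1}$. We use the coefficients of $U$, in increasing degree, as coordinates. For $f\in\mathcal H$, let $\Gamma f$ represent $P\mapsto\langle P/D^2,f\rangle_0$, and let $\Gamma_kf$ be its coefficient of $s^k$.

For $\delta\in\operatorname{span}\{s,s^2\}$ and $F=\delta/D$, define
$$H(\delta)=2e\bar F-TF/D,\qquad M(\delta)=-eF-TF/D.$$
With $\delta_1=-s$ and $\delta_2=s+s^2$, set
$$Y=\begin{bmatrix}\Gamma_{d-2}H(\delta_1)&\Gamma_{d-2}H(\delta_2)\\ \Gamma_{d-1}H(\delta_1)&\Gamma_{d-1}H(\delta_2)\end{bmatrix},\qquad\mu=\Gamma_{d-1}M(\delta_2).$$
By Lemma 3, for small $\tau>0$,
$$\det Y>0,\qquad 0<Y_{22}<2\mu.\tag{8}$$

*Proof of Statement 1.* Parametrise the model by $\xi=(a,b,\tilde D)$, where
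$$A=(A_0+\epsilon a)\tilde D,\qquad B=B_0\tilde D+\epsilon b.$$
Here $a\in\mathcal P_{n-2}$ with $a(0)=0$, $b\in\mathcal P_m$, and $\tilde D$ is a quadratic near $D$ with $\tilde D(0)=1$. For small $\epsilon>0$ these are local coordinates, because the two factors of $A$ are coprime.

The map $(a,b)\mapsto\tilde T=A_0b-B_0\tilde Da$ is injective, since $\tilde T=0$ forces $A_0$ to divide $a$. By counting dimensions, it is a bijection onto $\mathcal P_{d-3}$. Moreover,
$$G^*-G_\theta=\epsilon\Big(\frac{B_0R}{A_0C}-\frac{\tilde T}{A_0(A_0+\epsilon a)\tilde D}\Big).$$
Thus $\psi/\epsilon$ and $V/\epsilon^2$ extend analytically to $\epsilon=0$, where the former equals
$$P\mapsto\Big\langle\frac P{\tilde D^2},\ \frac{A_0B_0R}C-\frac{\tilde T}{\tilde D}\Big\rangle_0.\tag{9}$$
By (7), this functional vanishes at the point $\xi_0$ where $(\tilde T,\tilde D)=(T,D)$.

Take as a basis the $(a,b)$-directions with $\delta\tilde T=1,s,\dots,s^{d-3}$, followed by $\delta\tilde D=\delta_1,\delta_2$. The negative of the Jacobian of (9) at $\xi_0$ is
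$$\mathbf H_0=\begin{bmatrix}I&*\\0&Y\end{bmatrix}.\tag{10}$$
The dependence of $\tilde T$ on $\tilde D$ affects only the starred block. By (8) and the implicit function theorem, $\psi$ has a zero at $\xi_0+O(\epsilon)$. Call the corresponding parameter $\bar\theta$.

Its poles tend to the zeros of $A_0D$, which gives the assertions about poles. At a zero of $\tilde D$ we have $B=\epsilon\tilde T/A_0\ne0$. At a zero of $A_0+\epsilon a$, the value of $B$ tends to a non-zero value of $B_0D$. Hence $\bar\theta$ is admissible. It is stationary for $V$, because $\delta V=-\psi[A\,\delta B-B\,\delta A]$.

At $\epsilon=0$, the derivative of $V/\epsilon^2$ is the negative of (9) evaluated at $P=\tilde D\,\delta\tilde T-\tilde T\,\delta\tilde D$. The Hessian determinant at $\xi_0$ therefore has the sign of $\det S\det\mathbf H_0$, where $S$ is the matrix of $\delta\xi\mapsto P$. If $\lambda$ is a zero of $D$, column operations give
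$$\det S=-\det[D,sD,\dots,s^{d-3}D,\,sT,\,s^2T]=-\big|T(\lambda)/\lambda^{d-3}\big|^2<0.$$
Indeed, the bracketed determinant is $1$ for $T=s^{d-3}$, and multiplication by $U$ on $\mathbb R[s]/(D)$ has determinant $|U(\lambda)|^2$.

For small $\epsilon$, the Hessian thus has negative determinant. It is positive definite in the $b$-directions, so $\bar\theta$ is a non-degenerate saddle.

*Statement 2.* At $\bar\theta$, put
$$\mathbf H=-\epsilon^{-1}\partial\psi/\partial\xi,\qquad\hat{\mathbf M}=\epsilon^{-1}\mathbf M\,\partial\theta/\partial\xi.$$
The Jacobian of (2) has eigenvalues $1-\nu$, where $\nu$ ranges over the eigenvalues of $\hat{\mathbf M}^{-1}\mathbf H$. For the last two basis directions we now use $\tilde DF_1$ and $\tilde DF_2$ from Lemma 4. These tend to $\delta_1$ and $\delta_2$ as $(h,\epsilon)\to0$, so $\mathbf H\to\mathbf H_0$. By (3), the first $d-2$ columns of $\hat{\mathbf M}$ tend to those of $\mathbf H_0$.

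The $b$-columns of $\hat{\mathbf M}$ and $\mathbf H$ agree exactly, since both arise from the functions $\delta b/A$. We may therefore add combinations of them to the last two columns of $\hat{\mathbf M}$ without changing $\det\hat{\mathbf M}$ or $\det(\nu\hat{\mathbf M}-\mathbf H)$.

Let $G_1=B_0/(A_0+\epsilon a)$. By (3), the last two columns of $\hat{\mathbf M}$ arise from the functions
$$\frac{G_1-G^*}\epsilon[F_j]_h+\frac{G_1}\epsilon\big(F_j-[F_j]_h\big),\qquad j=1,2.$$
The first term tends to $A_0^{-2}\big(M(\delta_j)-B_0a\delta_j/D\big)$, with $B_0a\delta_j\in\mathcal P_{d-3}$. In the second term, any part of $F_j-[F_j]_h$ lying in $\mathcal P_2/\tilde D$ contributes a combination of $b$-columns, which we remove. By Lemma 4, these two columns become
$$\Gamma M(\delta_j)-B_0a\delta_j+o(1)+g_j\big(U_j+o(1)\big),\qquad g_j=h^{2j}/\epsilon,\tag{11}$$
where
$$U_1=\frac{A_0B_0Ds}{12\tau},\qquad U_2=\frac{A_0B_0D(s+s^2)}{240\tau^2}.$$
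These polynomials have degrees $d-2$ and $d-1$, with leading coefficients $u_1,u_2>0$.

It suffices to show that every sequence with $h\to0$ and $g_1\to\infty$ has a subsequence along which $\bar\theta$ is attracting. Put $t=1/(1+g_2)$, and pass to a subsequence with $t\to t_0\in[0,1]$.

By (11), the matrix $\hat{\mathbf M}\operatorname{diag}(I,g_1^{-1},t)$ tends to an upper triangular matrix with diagonal $(1,\dots,1,u_1,r)$, where $r=t_0\mu+(1-t_0)u_2>0$. Hence $\hat{\mathbf M}$ is eventually non-singular, and
$$\hat{\mathbf M}^{-1}\mathbf H=\operatorname{diag}(I,g_1^{-1},t)\left(\begin{bmatrix}I&*\\0&Z\end{bmatrix}+o(1)\right),\qquad Z_{22}=\frac{Y_{22}}r>0,\quad\det Z=\frac{\det Y}{u_1r}>0.\tag{12}$$
The eigenvalues tend to $1$ (repeated $d-2$ times), to $0$, and to $t_0Y_{22}/r$. By (8), the last number is at most $Y_{22}/\mu<2$.

If $t_0>0$, exactly one eigenvalue tends to zero. It is real, and it is positive because (12) has positive determinant.

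If $t_0=0$, two eigenvalues $\nu_1,\nu_2$ tend to zero. Note that $1/(g_1t)=g_1^{-1}+h^2\to0$. The determinant of (12) and the sum of its principal minors of order $d-1$ give
$$\nu_1\nu_2=\frac t{g_1}\big(\det Z+o(1)\big),\qquad\nu_1+\nu_2=t\big(Z_{22}+o(1)\big).$$
The sum and product are positive, and the product is negligible compared with the square of the sum. Both eigenvalues are therefore real and positive.

In either case, every eigenvalue eventually satisfies $|1-\nu|<1$.

*Statement 3.* Let $\epsilon\to0$ and $h^2/\epsilon\to0$. By (11), $\hat{\mathbf M}$ has the same limit as its counterpart with exact filtering, which is singular by (4). Thus $\det\hat{\mathbf M}\to0$, while $\det\mathbf H\to\det Y>0$. Attraction would require $|\det\mathbf H|<2^d|\det\hat{\mathbf M}|$. This gives $c_2$, after decreasing $\epsilon_0$.

Finally, take $\epsilon_0\le c_1h_0^2$. For fixed $\epsilon$, the function $h\mapsto\det\mathbf M(\bar\theta)$ is analytic on $[0,h_0]$ by Lemma 4. It is non-zero at $h_0$ by Statement 2, so it has only finitely many zeros in that interval. ∎

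We can now answer the question of Section 1 for the estimator computed from noisy data. Write $\theta_{j,N}$ for the $j$-th iterate of (1).

**Corollary 3.** *Let $2\le m\le n$, use a ZOH or FOH for the output, and assume (A1)–(A3).*

1. *If $L=d$, no system has a false fixed point.*
2. *If $L>d$, then for every sufficiently small $h$ there is a non-empty open set of systems with the following property. For all initial values in a non-empty open set, almost surely,*
$$\lim_{N\to\infty}\lim_{j\to\infty}\theta_{j,N}=\bar\theta\ne\theta^*,$$
*where $\bar\theta$ is a saddle point of $V$.*

**Proof.** Statement 1 is part of Proposition 1.

For Statement 2, take a system from Statement 2 of Theorem 2. By the implicit function theorem, its attracting saddle persists for all nearby systems. For each of these, in a suitable norm, (2) is a contraction that maps a closed ball around $\bar\theta$ into its interior.

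After division by $N$, each sum in (1) that involves $y$ is a finite combination, with coefficients smooth in $\theta$, of terms
$$\sum_{q\ge0}f_q(\theta)e^{-sqh}\,\frac1N\sum_{k=1}^{N-q}e^{-st_k}y(t_k),\qquad s\in\Lambda,$$
up to a vanishing transient. The impulse responses $f_q$ and their gradients decay geometrically, uniformly on the ball. By (A2) and (A3), the inner averages are almost surely bounded and converge for each $q$. The sums involving only $u$ converge by (A2).

Dominated convergence shows that (1) tends to (2) in $C^1$ on the ball. For large $N$, (1) is therefore a contraction of the ball, and its fixed point tends to $\bar\theta$. ∎

**Remark 4.** For $m\ge2$, the uniqueness assertion in the main theorem of [1] thus holds for all systems exactly when $L=d$. If its maximum sampling period may depend on the system, false fixed points still occur, by Statement 3 of Theorem 2. If it may depend only on the input and on a compact region containing the poles, they can also attract.

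## 5 Example

The figures below are rounded evaluations of the limiting matrices in the proof. They are not simulations, and no proof depends on them.

After rescaling time, the test input of [1] has three equal sinusoids at frequencies $1,2,3$. Take $n=m=2$ and $G_0=1$, so that $L=6$ and $d=5$. The space $\mathcal K$ is spanned by the function $z$ with values $5i,-4i,i$ at $s=i,2i,3i$. Quadratics $C,D$ give a singular $\Phi$ precisely when $\langle z,\bar D^2DCz\rangle=0$.

The pair need not have the special form (5). One solution is $D\propto s^2+s+16$ and $C\propto s^2+3s+38784/28393$. It gives
$$G^*\approx1-\epsilon\,\frac{s-0.0124}{s^2+3s+1.366},\qquad
G_{\bar\theta}\approx1-\epsilon\,\frac{0.369s^2-0.197s+5.165}{s^2+s+16}.$$
The system has real poles near $-0.56$ and $-2.44$, whereas the false model has a resonance.

Let $\epsilon=\kappa h^2$ and $h\to0$. Three of the eigenvalues $\nu$ tend to $1$, and the other two tend to the roots of
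$$\nu^2-(0.324+0.626\kappa)\nu+0.935\kappa.$$
For $0<\kappa\le1$, both roots satisfy $|1-\nu|<1$, so the false model attracts. The same calculation at $\theta^*$ gives a Jacobian eigenvalue $1/(1-0.277\kappa)>1$. In this range, the true parameter is an unstable fixed point.

## 6 Conclusions

For models of numerator degree at least two, a persistently exciting multisine excludes false limits of SRIVC-c for all systems under fast sampling if and only if it has exactly as many lines as parameters. Surplus lines allow false stationary points, and the output hold can turn a saddle among them into an attractor.

In our construction, the frequency response error is $O(h^2)$, while the pole error stays bounded away from zero. We have not estimated the size of the basin of attraction. For $m\le1$ and $n\ge2$, Proposition 1 settles the singularity of $\Phi$, but the existence of attracting false limits is left open.

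## 7 Appendix

Orthogonality in this section refers to $\langle\cdot,\cdot\rangle_0$. Let $\pi_0,\dots,\pi_{L-1}$ be the monic orthogonal polynomials. The weights are symmetric, so $\pi_j$ has the parity of $j$. Also, $\mathcal K=\operatorname{span}\{\pi_d,\dots,\pi_{L-1}\}$.

**Lemma 1.** *Let $L>d\ge3$. The largest eigenvalue $\beta^2$ of the compression of $-s^2$ to $\mathcal K$ is positive and simple. Its eigenvector $e_0$ has the parity of $d$ and can be scaled so that*
$$(1+s^2/\beta^2)\,e_0=\pi_{d-2}\quad\text{on }\Lambda.\tag{13}$$
*In particular, $\det K(0,c)$ has a simple zero at $c=\beta^{-2}$.*

**Proof.** In the orthonormal basis $i^{-j}\pi_j(i\omega)/\|\pi_j\|_0$, multiplication by $\omega$ is tridiagonal, with zero diagonal and positive off-diagonal entries. Let $J$ be its principal submatrix with indices $d-1,\dots,L-1$. The compression in question is $J^2$ with its first row and column deleted.

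The extreme eigenvalues $\pm\beta$ of $J$ are simple. Their eigenvectors are $(v_j)$ and $((-1)^jv_j)$, with all $v_j>0$. The top eigenspace of $J^2$ is therefore spanned by the even- and odd-indexed parts of $v$. Up to scaling, the only vector in it with zero first entry is the part with indices $d,d+2,\dots$.

By the Rayleigh principle, this vector spans the top eigenspace of the compression. It gives $e_0\in\mathcal K$, with the parity of $d$ and $\langle\pi_d,e_0\rangle_0\ne0$.

The function $(\beta^2+s^2)e_0$ is orthogonal to $\mathcal K$, to $\mathcal P_{d-3}$ and, by parity, to $\pi_{d-1}$. Its inner product with $\pi_{d-2}$ is $\langle\pi_d,e_0\rangle_0\neq0$. Scaling gives (13). ∎

**Lemma 2.** *Under the hypotheses of Theorem 2, there exist $c$, $z\in\mathcal K$, $R\in\mathcal P_1$ and $T\in\mathcal P_{d-3}$, analytic in $\tau$ near zero, with $c(0)=\beta^{-2}$ and $z(0)=e_0$, such that:*

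1. *The part of $z$ with the parity of $d-1$ is $O(\tau^2)$.*
2. *The coefficient of $s^{d-3}$ in $T$ is $\beta^2\tau+O(\tau^2)$. Moreover, $T_0:=T|_{\tau=0}$ equals $-\beta^2s^{d-4}$ plus terms of degree at most $d-6$.*
3. *For small $\tau>0$, (7) holds with $e=\bar D^2z$. In addition, $R\ne0$, $T$ is coprime with $D$, and $C$ has non-real zeros and is coprime with $A_0B_0$.*

**Proof.** Lemma 1 and the implicit function theorem give an analytic $c(\tau)$ for which $K(\tau,c)$ has a one-dimensional kernel. Let $z(\tau)$ be an analytic generator with $z(0)=e_0$. Then $Q:=Wz$ belongs to $\mathcal P_{d-1}$, and $Q=\pi_{d-2}$ at $\tau=0$.

Let $z^{\circ}$ and $Q^{\circ}$ be the parts with the parity of $d-1$. Since $\bar D^2D=1-\tau s+3\tau s^2+O(\tau^2)$ and $z^\circ=O(\tau)$,
$$Q^{\circ}=(1+s^2/\beta^2)z^{\circ}-\tau s\pi_{d-2}+O(\tau^2).$$
Projection onto $\mathcal K$ gives $K(0,\beta^{-2})z^{\circ}=O(\tau^2)$. This operator is invertible on functions of that parity, which proves Statement 1. It also follows that the coefficient of $s^{d-1}$ in $Q$ is $-\tau+O(\tau^2)$.

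For $\tau$ near zero, the zeros of $C$ are near $\pm i\beta$, so $C$ is coprime with $A_0B_0D$. Hence
$$Q=A_0B_0DR-CT\tag{14}$$
has a unique solution $R\in\mathcal P_1$, $T\in\mathcal P_{d-3}$, which is analytic in $\tau$.

Note that $\deg(A_0B_0R)\le d-4$. Comparing coefficients of $s^{d-1}$ in (14) gives the first part of Statement 2. The second part follows from $(1+s^2/\beta^2)T_0=A_0B_0R|_{\tau=0}-\pi_{d-2}$.

For $\tau>0$, divide (14) by $CD$ to obtain $e=\bar D^2z$. Then $\langle P/D^2,e\rangle_0=\langle P,z\rangle_0=0$, which is (7). If $R=0$, then $e=-T/D$, and (7) with $P=TD$ gives $e=0$, a contradiction.

Finally, if $T$ and $D$ had a common zero, then $D$ would divide $Q$. As $\tau\to0$, however, $Q$ has $d-2$ bounded zeros and degree at most $d-1$, while both zeros of $D$ tend to infinity. ∎

**Lemma 3.** *The inequalities (8) hold for all sufficiently small $\tau>0$.*

**Proof.** With $e=\bar D^2z$, all quantities are analytic at $\tau=0$. At that point, $\Gamma$ is the orthogonal projection onto $\mathcal P_{d-1}$, and (13) gives $\Gamma(s^2e_0)=\beta^2\pi_{d-2}$. The function $se_0$ is orthogonal to $\mathcal P_{d-2}$, and
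$$\langle\pi_{d-1},se_0\rangle_0=\langle s\pi_{d-2},se_0\rangle_0=-\beta^2\|\pi_{d-2}\|_0^2.$$
Thus $\Gamma(se_0)=-\beta^2\gamma\pi_{d-1}$, where $\gamma=\|\pi_{d-2}\|_0^2/\|\pi_{d-1}\|_0^2>0$. Using the form of $T_0$, we obtain
$$Y=\beta^2\begin{bmatrix}0&3\\-2\gamma&2\gamma\end{bmatrix}+O(\tau),\qquad\mu=\beta^2\gamma+O(\tau).$$

Only the inequality $Y_{22}<2\mu$ remains, and it requires the next order. With $F=(s+s^2)/D$,
$$Y_{22}-2\mu=\Gamma_{d-1}\big(2e(F+\bar F)\big)+\Gamma_{d-1}(TF/D).\tag{15}$$

For the first term, put $U=\Gamma(2e(F+\bar F))=4\beta^2\pi_{d-2}+O(\tau)$. The definition of $\Gamma$, with $P=\pi_{d-1}$, gives
$$\langle\pi_{d-1},(1+\tau s-3\tau s^2)U\rangle_0=\langle\pi_{d-1},2z(F+\bar F)\rangle_0+O(\tau^2).$$
The right side is $O(\tau^2)$ by Statement 1 of Lemma 2, because $F+\bar F$ is even. The left side is $(U_{d-1}+4\beta^2\tau)\|\pi_{d-1}\|_0^2+O(\tau^2)$, where $U_{d-1}$ is the coefficient of $s^{d-1}$ in $U$. The first term of (15) is therefore $-4\beta^2\tau+O(\tau^2)$.

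For the second term, expand
$$TF=T(s+s^2)-\tau T_0(s^2+2s^3+s^4)+O(\tau^2).$$
The polynomial $T(s+s^2)$ lies in $\mathcal P_{d-1}$, so it contributes its coefficient of $s^{d-1}$, which is $\beta^2\tau+O(\tau^2)$. Modulo $\mathcal P_{d-2}$, the next summand is $\beta^2\tau(2s^{d-1}+s^d)$. Since $s^d$ is orthogonal to $\pi_{d-1}$, it contributes $2\beta^2\tau+O(\tau^2)$.

Altogether, $Y_{22}-2\mu=-\beta^2\tau+O(\tau^2)<0$. ∎

**Lemma 4.** *Use a ZOH or a FOH, and let $s\in\Lambda$. For stable proper $F$ of fixed denominator degree, $[F]_h(s)$ is analytic in $h\ge0$ and in the coefficients of $F$, with $[F]_0=F$.*

*Moreover, let $\tilde D=1+d_1s+d_2s^2$ be stable with distinct zeros. There are $F_1,F_2\in\operatorname{span}\{s,s^2\}/\tilde D$, tending to $-s/\tilde D$ and $(s^2+d_1s/d_2)/\tilde D$ as $h\to0$, such that, modulo $\mathcal P_2/\tilde D$,*
$$F_1-[F_1]_h\equiv\frac{h^2s}{12d_2}+O(h^4),\qquad F_2-[F_2]_h\equiv\frac{h^4(s^2+d_1s/d_2)}{240d_2^2}+O(h^6).$$
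*These limits and estimates are locally uniform in $\tilde D$.*

**Proof.** The ZOH and FOH equivalents of $1/(s-\lambda)$ are, respectively,
$$\frac{e^{\lambda h}-1}{\lambda(e^{sh}-e^{\lambda h})}\qquad\text{and}\qquad\frac{(e^{sh}-1)(e^{\lambda h}-1)}{h\lambda^2(e^{sh}-e^{\lambda h})}-\frac1\lambda.$$
For $\operatorname{Re}\lambda<0$, both are analytic in $(h,\lambda)$ and equal $1/(s-\lambda)$ at $h=0$. Cauchy's formula around the poles of $F$ proves the first assertion.

Up to a term independent of $s$, both expressions equal
$$\chi(\lambda h)\,\frac h2\coth\frac{(s-\lambda)h}2=\chi(\lambda h)\Big(\frac1{s-\lambda}+\frac{h^2(s-\lambda)}{12}-\frac{h^4(s-\lambda)^3}{720}+O(h^6)\Big).$$
Here $\chi(x)=(1-e^{-x})/x$ for the ZOH and $\chi(x)=e^{-x}(e^x-1)^2/x^2$ for the FOH. In both cases $\chi(0)=1$. Define
$$F_j=-\sum_{\tilde D(\lambda)=0}\frac{\lambda^{2-j}}{d_2^{\,j-1}\chi(\lambda h)\tilde D'(\lambda)}\Big(\frac1{s-\lambda}+\frac1\lambda\Big),\qquad j=1,2.$$
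Partial fractions give the stated limits. The sums $\sum_\lambda\lambda^k/\tilde D'(\lambda)$ equal $0$, $1/d_2$ and $-d_1/d_2^2$ for $k=0,1,2$. Substituting these into the expansion gives the two estimates. ∎
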